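# The Price of Generality of Coverage-Based Prime Implicant Explanations for Tree-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A coverage-based prime implicant explanation (CPI-Xp) is an abductive explanation that cannot be generalised under a domain theory. One CPI-Xp for a decision tree can be derived in polynomial time. We show that this result cannot be improved to deliver short explanations when categorical attributes with open domains are present. There are decision trees of depth $D$ for which one literal explains an instance, while every CPI-Xp has $\Omega(\varphi^D)$ literals, $\varphi$ being the golden ratio. With $d$ categorical attributes and $D\gg d$, the worst-case size of a shortest CPI-Xp is asymptotically $2^dD$. We also determine how well a shortest CPI-Xp can be approximated, assuming $\mathrm P\neq\mathrm{NP}$. With at most $c$ conditions per categorical attribute, for fixed $c\ge2$, the best ratio is asymptotically $(c-1)\ln r$, where $r$ counts the leaves of the opposite class. Without a bound on $c$, no ratio $N^{1-\varepsilon}$ is achievable for trees with $N$ nodes, even at logarithmic depth.

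## 1 Introduction

Formal approaches to eXplainable AI (XAI) justify a prediction by a set of characteristics of the instance that provably forces it [Shih *et al.*, 2018; Ignatiev *et al.*, 2019]. Such an abductive explanation should be general, so that it applies to many instances. It should also be short, so that a person can read it. Over independent Boolean attributes the two demands agree, since one generalises an explanation by deleting literals.

When a domain theory links the literals, generality is captured by *coverage-based prime implicant explanations* (CPI-Xps) [Cooper and Amgoud, 2023]. Audemard *et al.* [2026] derive one CPI-Xp for a tree-based model with a greedy algorithm, which runs in polynomial time on decision trees. They remark that the shortest CPI-Xp can be arbitrarily longer than the shortest abductive explanation.

This remark leaves room for two improvements. First, the path followed by an instance in a decision tree of depth $D$ is an explanation with at most $D$ literals, so one may hope for a CPI-Xp of comparable size. Second, although a shortest abductive explanation for a decision tree is NP-hard to find [Barceló *et al.*, 2020], it solves a hitting set problem [Audemard *et al.*, 2021] and can therefore be approximated within a logarithmic factor. One may hope for the same guarantee for CPI-Xps.

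To our knowledge, neither question has been settled. Amadori *et al.* [2026] study the recognition and enumeration of CPI-Xps over numerical attributes, where generalisation never adds literals. Inflated explanations [Izza *et al.*, 2024] and general sufficient reasons [Ji and Darwiche, 2023] pursue generality in a language with arbitrary sets of values. Kozachinskiy [2023] proves strong inapproximability for decision trees, but for probabilistic explanations.

We *show that both improvements are impossible in the presence of categorical attributes, and we quantify the loss*. Table 1 collects the results for decision trees. The size bound in terms of categorical attributes and the approximation ratios are asymptotically tight. The Fibonacci lower bound is tight up to a constant factor for *lenient* trees, in which unseen values never cause a change of class. For arbitrary decision trees we leave the base of the exponential between $\varphi\approx1.618$ and $2$. For ensembles of $O(D)$ trees we show that it is $2$.

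| Decision trees | Shortest abductive explanation | Shortest CPI-Xp |
|---|---|---|
| Worst-case size, depth $D$ | $\le D$ | $\ge F_{D-1}$, and $<F_{D+3}$ for lenient trees |
| Worst-case size, $d$ categorical attributes, $D\ge2d\ge2$ | $\le D$ | between $2^d(D-2d+1)$ and $2^dD$ |
| Polynomial-time ratio, fixed $c$ | $\le1+\ln r$ | $(1\pm o(1))(c-1)\ln r$ unless P = NP |
| Polynomial-time ratio, unbounded $c$ | $\le1+\ln r$ | no $N^{1-\varepsilon}$ unless P = NP |
| Time for the exact minimum | $2^{O(D\log D)}$ | no $2^{o(\varphi^D)}$ under ETH |

Table 1: Summary of the results. $F_i$ is the $i$th Fibonacci number and ETH is the Exponential Time Hypothesis.

Section 2 fixes the notation. Section 3 bounds the size of CPI-Xps, and Section 4 deals with the computation of short ones. All proofs are given in the appendix.

## 2 Formal Preliminaries

**Tree-based models.** We use the setting of [Audemard *et al.*, 2026]. A decision tree is a binary tree with leaves labelled $0$ or $1$. Its internal nodes test conditions $A>v$ on numerical attributes or $A=v$ on categorical attributes. A Boolean attribute is treated as a numerical one with a single threshold. The *depth* is the largest number of tests on a path. A random forest returns the majority vote of its trees. A boosted tree has real-valued leaves and returns $1$ when the values reached have a positive sum.

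Let $\mathcal B$ be the set of conditions of a model $f$, and let $c(A)$ be the number of them that concern $A$. The domain theory $\Sigma^f$ orders the thresholds of each numerical attribute and makes the conditions on each categorical attribute mutually exclusive. Categorical domains are *open*: all the conditions on an attribute may fail.

Each attribute thus has $c(A)+1$ *cells*. For a numerical attribute, they are intervals. For a categorical attribute, they are the values named in $\mathcal B$, plus one cell $*$ that gathers all unseen values. The set $\boldsymbol X_{\mathcal B}$ of models of $\Sigma^f$ is the product of these sets of cells. We write $y_A$ for the cell of $\boldsymbol y$ on $A$, and $\boldsymbol y[A\leftarrow v]$ for the result of replacing it by $v$.

**Abductive explanations.** Fix an instance $\boldsymbol x\in\boldsymbol X_{\mathcal B}$, and let $t_{\boldsymbol x}$ be the set of literals over $\mathcal B$ that it satisfies. An instance $\boldsymbol y$ is *rejected* if $f(\boldsymbol y)\ne f(\boldsymbol x)$. The *coverage* $\mathrm{cov}(t)$ of $t\subseteq t_{\boldsymbol x}$ is the set of instances in $\boldsymbol X_{\mathcal B}$ that satisfy $t$. The literals of $t$ that concern $A$ form the set $t_A$.

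**Definition 1.** *Let $t\subseteq t_{\boldsymbol x}$.*

- *$t$ is an* abductive explanation (wAXpc) *if it covers no rejected instance.*
- *A wAXpc $t$ is a* CPI-Xp *if no wAXpc $t'$ satisfies $\mathrm{cov}(t)\subsetneq\mathrm{cov}(t')$.*
- *A CPI-Xp is* minimal (mCPI-Xp) *if none of its proper subsets is a CPI-Xp.*

*We write $\mathrm{axp}(f,\boldsymbol x)$ and $\mathrm{cpi}(f,\boldsymbol x)$ for the least size of a wAXpc and of a CPI-Xp, respectively.*

**Example 1.** *Consider a tree over two categorical attributes that first tests $A_0=0$ and returns $1$ if this holds. Otherwise it tests $A_1=0$. If this holds, it returns $0$ exactly when $A_0=a$. If not, it returns $0$ exactly when $A_0=b$ and $A_1=b$.*

*For $\boldsymbol x=(0,0)$, the rejected instances are $(a,0)$ and $(b,b)$. The term $\{A_0=0\}$ is a wAXpc but not a CPI-Xp. The mCPI-Xps are $\{A_0\ne a,A_0\ne b\}$ and $\{A_0\ne a,A_1\ne b\}$.*

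## 3 Bounding the Size of CPI-Xps

**Anchors.** Only one kind of literal can make an explanation grow when it is generalised.

**Definition 2.** *An* anchor *is a literal $A=x_A$ of $t_{\boldsymbol x}$, where $A$ is categorical. A* witness *for an anchor $A=x_A$ of $t$ is a rejected instance $\boldsymbol y$ with $y_A=*$ that satisfies all the other literals of $t$.*

**Proposition 1.** *For every wAXpc $t$ there is an mCPI-Xp $t'$ with $\mathrm{cov}(t)\subseteq\mathrm{cov}(t')$, computable in polynomial time when $f$ is a decision tree. For each attribute $A$ we have $|t'_A|\le|t_A|$, unless $t$ contains an anchor on $A$ and $t'$ does not. In that case $|t'_A|\le c(A)-1$.*

In particular, $\mathrm{cpi}=\mathrm{axp}$ when there is no categorical attribute. An anchor excludes many values with a single literal, but a CPI-Xp may use it only if the unseen values have to be excluded as well.

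**Proposition 2.** *Every anchor $A=x_A$ of a CPI-Xp has a witness $\boldsymbol y$, and $\boldsymbol y[A\leftarrow x_A]$ is not rejected. Conversely, a wAXpc that consists of anchors, each having a witness, is an mCPI-Xp.*

**Definition 3.** *The model $f$ is* lenient *at $\boldsymbol x$ if, for every rejected $\boldsymbol y$ and every categorical $A$ with $y_A=*$, the instance $\boldsymbol y[A\leftarrow x_A]$ is also rejected.*

By Proposition 2, the CPI-Xps of a lenient model contain no anchor. Our lower bounds exploit this by letting the tree branch on anchors. A CPI-Xp cannot cut off either branch of such a test, so it has to deal with the leaves one by one.

**A Fibonacci lower bound.** To keep the tree lenient, each failed anchor test on the way to a $0$-leaf is followed later by a test that names the value of the attribute. A success thus costs one level and a failure costs two. This leads to the classical Fibonacci code for letters of costs $1$ and $2$ [Horibe, 1983].

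Let $W_0$ and $W_1$ contain only the empty word, and let
$$W_h=\{0w: w\in W_{h-1}\}\cup\{1w: w\in W_{h-2}\}\qquad(h\ge2).$$
By induction, $W_h$ is the set of leaves of a full binary tree, and $|W_h|=F_{h+1}$, where $F_1=F_2=1$. Every $w\in W_h$ satisfies $|w|+|w|_1\le h$, where $|w|_1$ is the number of ones in $w$.

**Definition 4.** *Give each $w\in W_h$ its own value $v_w\ne0$. The tree $T_h$, over categorical attributes $A_0,A_1,\ldots$, proceeds as follows.*

1. *It tests $A_0=0$ and returns $1$ if this holds.*
2. *Otherwise it tests $A_1=0,A_2=0,\ldots$, recording $0$ for a success and $1$ for a failure, until the recorded word $w$ belongs to $W_h$.*
3. *It checks $A=v_w$ for each $A\in\{A_0\}\cup\{A_i:w_i=1\}$. It returns $1$ at the first failed check, and $0$ if no check fails.*

**Example 2** (Example 1 continued)**.** *The tree of Example 1 is $T_2$, with $W_2=\{0,1\}$, $v_0=a$ and $v_1=b$. Each of its mCPI-Xps spends one literal on each word.*

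**Proposition 3.** *For every $D\ge2$, the tree $f=T_{D-2}$ has depth at most $D$ and is lenient at $\boldsymbol x=(0,\ldots,0)$. It satisfies $\mathrm{axp}(f,\boldsymbol x)=1$ and $\mathrm{cpi}(f,\boldsymbol x)\ge F_{D-1}$.*

For instance, a tree of depth $20$ can classify an instance after one test and admit no CPI-Xp with fewer than $4181$ literals. No lenient tree does better, up to a constant factor.

**Proposition 4.** *If $f$ is a decision tree of depth at most $D$ that is lenient at $\boldsymbol x$, then $\mathrm{cpi}(f,\boldsymbol x)<F_{D+3}$.*

**The number of categorical attributes.** The next bound needs no leniency assumption. It shows that, in deep trees, each categorical attribute doubles the worst-case size.

**Proposition 5.** *Let $f$ be a decision tree of depth at most $D$, where $D\ge1$, with $d$ categorical attributes and any number of other attributes. Then $\mathrm{cpi}(f,\boldsymbol x)\le2^dD$ for every $\boldsymbol x$. Whenever $D\ge2d\ge2$, some such tree and instance satisfy $\mathrm{cpi}(f,\boldsymbol x)\ge2^d(D-2d+1)$.*

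**Tree ensembles.** Take categorical attributes $A_0,\ldots,A_k$ and a distinct value $v_S\neq0$ for each $S\subseteq[k]$. Let $\boldsymbol y^S$ have value $v_S$ on $A_i$ for $i\in S\cup\{0\}$, and value $0$ elsewhere. Let $g_k$ be the classifier that returns $0$ exactly on the $2^k$ instances $\boldsymbol y^S$. An ensemble for $g_k$ can share out the tests that name values among its trees.

**Proposition 6.** *For every $D\ge1$, the classifier $g_{D-1}$ is represented by a boosted tree with $D+1$ trees and by a random forest with $2D+1$ trees, all of depth at most $D$. For both models and $\boldsymbol x=(0,\ldots,0)$, we have $\mathrm{axp}=1$ and $\mathrm{cpi}\ge2^{D-1}$.*

This is optimal up to a factor $O(D)$, because such ensembles have only $O(D2^D)$ conditions. The same classifier shows that accepting an approximately largest coverage does not restore brevity.

**Proposition 7.** *For $k\ge2$, the classifier $g_k$ is represented by a decision tree of depth $2k+2$ with the following property at $\boldsymbol x=(0,\ldots,0)$. Some CPI-Xp covers more than $1/8$ of $\boldsymbol X_{\mathcal B}$, while every wAXpc with fewer than $2^k$ literals covers less than a fraction $2^{1-k}$ of it.*

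## 4 Computing Short CPI-Xps

We now ask whether a short CPI-Xp can be found when one exists. In this section $f$ is a decision tree with $N$ nodes, and $r\ge1$ is the number of leaves whose label differs from $f(\boldsymbol x)$. An algorithm has *ratio* $\rho$ if it always returns a CPI-Xp of size at most $\rho\cdot\mathrm{cpi}(f,\boldsymbol x)$.

**Bounded numbers of values.** Let $c\ge2$ be an upper bound on $c(A)$ for the categorical attributes. A natural method computes a short wAXpc by greedy set covering and then generalises it with Proposition 1.

**Proposition 8.** *This method runs in polynomial time and has ratio $(c-1)(1+\ln r)$.*

The two factors come from separate stages of the method, so one might expect a better algorithm to avoid their product. In fact the product is optimal, including its leading constant.

**Proposition 9.** *Fix $c\ge2$ and $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $(1-\varepsilon)(c-1)\ln r+O(1)$.*

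The reduction from Set Cover supplies witnesses for only as many anchors as an optimal cover needs. Any further set has to be paid for with $c-1$ negative literals.

**Unbounded numbers of values.** The tree $T_h$ provides exponentially many addresses that a CPI-Xp has to handle separately. Storing a formula at these addresses gives hardness even for trees of logarithmic depth. The gap is amplified by repeating clauses, as for minimum maximal independent sets [Halldórsson, 1993].

**Proposition 10.** *Consider decision trees of depth at most $\log_\varphi N+6$ and instances with $\mathrm{axp}(f,\boldsymbol x)=1$.*

1. *For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish $\mathrm{cpi}(f,\boldsymbol x)\le N^\varepsilon$ from $\mathrm{cpi}(f,\boldsymbol x)\ge N^{1-\varepsilon}$.*
2. *Under ETH, $\mathrm{cpi}(f,\boldsymbol x)$ cannot be computed in time $2^{o(\varphi^D)}$, where $D$ is the depth.*

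*In contrast, $\mathrm{axp}(f,\boldsymbol x)$ can be computed for every decision tree in time $D^D$ times a polynomial in the input size.*

Every CPI-Xp has fewer than $N$ literals. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a substantially better worst-case ratio than one that ignores size altogether.

## 5 Conclusion

Over numerical and Boolean attributes, generality costs nothing in size. Over categorical attributes with open domains, it can turn a one-literal explanation into one that is exponentially long in the depth of the tree. It also raises the best approximation ratio to $(c-1)\ln r$ for fixed $c$, and to almost the size of the tree otherwise. These worst-case limits come from the definition of CPI-Xps, so they apply to every algorithm that derives them.

We have not determined the exact base of the exponential for single trees that are not lenient. It lies between $\varphi$ and $2$. How large the gap is on learned trees is also open.

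## Appendix: Proofs

The coverage of $t\subseteq t_{\boldsymbol x}$ is a *box*, that is, a product with one *side* per attribute. A numerical side is an interval of cells containing $x_A$. A categorical side is $\{x_A\}$ if $t$ has an anchor on $A$. Otherwise it consists of $*$ and the named values that $t$ does not exclude.

An *elementary extension* adds one cell to one side, in one of three ways:

- it adds an adjacent cell to an interval;
- it adds $*$ to an anchored side;
- it adds a missing value to a side that contains $*$.

These are the most specific generalisations of [Audemard *et al.*, 2026], read on boxes. Each is the coverage of a subset of $t_{\boldsymbol x}$, and every coverage that strictly contains $\mathrm{cov}(t)$ contains one of them. Hence a wAXpc is a CPI-Xp if and only if each of its elementary extensions contains a rejected instance.

**Proof of Proposition 1.** Starting from $\mathrm{cov}(t)$, apply elementary extensions that contain no rejected instance for as long as possible. There are at most $|\mathcal B|$ steps, with at most $|\mathcal B|$ choices each. In a decision tree the instances reaching a leaf form a box, so each choice can be tested in polynomial time.

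Describe the final box by a term $t'$ in which no literal is implied by the others modulo $\Sigma^f$. Then $t'$ is a CPI-Xp. Its proper subsets have strictly larger coverage, so it is minimal.

For a numerical attribute, $t'_A$ has at most one lower and one upper bound, and it has a bound of either kind only if $t_A$ does. For a categorical attribute with no anchor in $t$, inclusion of the sides gives $t'_A\subseteq t_A$. If $t$ has an anchor on $A$, then $t'_A$ is either that anchor alone or a set of at most $c(A)-1$ negative literals. ∎

**Proof of Proposition 2.** Let $A=x_A$ belong to a CPI-Xp $t$. The elementary extension that adds $*$ to this side contains a rejected $\boldsymbol y$. Since $\boldsymbol y\notin\mathrm{cov}(t)$, we have $y_A=*$, so $\boldsymbol y$ is a witness. The instance $\boldsymbol y[A\leftarrow x_A]$ is covered by $t$ and is therefore not rejected.

Conversely, if $t$ consists of anchors, its elementary extensions are exactly those that add $*$ to an anchored side. Each contains the corresponding witness, so $t$ is a CPI-Xp. Deleting an anchor also lets its witness in, so $t$ is minimal. ∎

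**Proof of Proposition 3.** A path through the word $w$ has at most $1+|w|+(1+|w|_1)\le D$ tests. An instance that reaches a $0$-leaf has value $0$ or $v_w$ on every attribute tested on its path. An attribute with value $*$ is therefore untested and can be changed freely, which proves leniency. The term $\{A_0=0\}$ is a wAXpc and $f$ is not constant, so $\mathrm{axp}=1$.

For $w\in W_{D-2}$, let $\boldsymbol y^w$ have value $v_w$ on $A_0$ and on each $A_i$ with $w_i=1$, and value $0$ elsewhere. It is rejected. A CPI-Xp has no anchor, so all its literals have the form $A_i\ne v_{w'}$. The instance $\boldsymbol y^w$ can violate such a literal only if $w'=w$. Hence a CPI-Xp has at least $|W_{D-2}|=F_{D-1}$ literals. ∎

**Proof of Proposition 4.** Keeping $\mathcal B$ fixed, bypass repeated tests so that no condition occurs twice on a path. Identify each node by the word that describes the path to it, writing $0$ for an answer that agrees with $\boldsymbol x$ and $1$ for one that does not.

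Let $t$ consist of the non-anchor literals of $t_{\boldsymbol x}$ whose condition labels a node $w$ with $|w|+|w|_1\le D$. Exactly $F_{i+1}$ binary words satisfy $|w|+|w|_1=i$, so
$$|t|\le\sum_{i=0}^{D}F_{i+1}=F_{D+3}-1.$$
As $t$ has no anchor, by Proposition 1 it suffices to show that $t$ is a wAXpc.

Suppose not. Among the rejected instances covered by $t$, choose $\boldsymbol y$ differing from $\boldsymbol x$ on as few attributes as possible. We claim that if $\boldsymbol y$ fails an anchor test on $A$ along its path, then this path also contains a successful test $A=y_A$. Otherwise $\boldsymbol y[A\leftarrow*]$ follows the same path and is rejected. By leniency, $\boldsymbol y[A\leftarrow x_A]$ is rejected too. It is covered by $t$, which contradicts the choice of $\boldsymbol y$.

Since $\boldsymbol y$ is rejected, it disagrees with $\boldsymbol x$ somewhere on its path. By the claim, it does so at some non-anchor test. Let $w$ be the first such node. The ones in $w$ are failed anchor tests on distinct attributes. Each of these attributes has a successful test on the path, and that test is a non-anchor disagreement, so it lies at $w$ or below. Thus $|w|+|w|_1\le D$. The literal of $t_{\boldsymbol x}$ tested at $w$ then belongs to $t$ and is violated by $\boldsymbol y$, a contradiction. ∎

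**Proof of Proposition 5.** *Upper bound.* For a set $S$ of categorical attributes, let $\boldsymbol x^S$ be $\boldsymbol x$ with $*$ on every attribute of $S$. Choose an inclusion-maximal set $P$ of categorical attributes such that no $\boldsymbol x^S$ with $S\subseteq P$ is rejected. Every attribute with $x_A=*$ belongs to $P$, so every categorical attribute outside $P$ has an anchor.

Let $t$ consist of these $d-|P|$ anchors and of all non-anchor literals of $t_{\boldsymbol x}$ tested on the path of some $\boldsymbol x^S$ with $S\subseteq P$. Then
$$|t|\le2^{|P|}D+d-|P|\le2^dD.$$

Let $\boldsymbol y\in\mathrm{cov}(t)$ and put $S=\{A\in P:y_A\ne x_A\}$. At a non-anchor test on the path of $\boldsymbol x^S$, both $\boldsymbol y$ and $\boldsymbol x^S$ answer as $\boldsymbol x$ does. At an anchor test on $A$, each of them fails exactly when $A\in S$. So they reach the same leaf, and $t$ is a wAXpc.

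Generalise $t$ to $t'$ by Proposition 1. For each $A\in P$, the side of $t$ contains both $x_A$ and $*$. If $t'$ dropped the anchor of some $A\notin P$, it would therefore cover $\boldsymbol x^S$ for all $S\subseteq P\cup\{A\}$, contradicting the maximality of $P$. No anchor is dropped, so $|t'|\le|t|$.

*Lower bound.* Let $q=D-2d+1$. Use categorical attributes $A_1,\ldots,A_d$ and $q$ Boolean attributes, and let $\boldsymbol x$ be $0$ everywhere. The tree tests all the conditions $A_i=0$, and $S$ denotes the set of indices where they fail.

- If $S=\emptyset$, it tests the Boolean attributes in turn and returns $0$ exactly when one of them is nonzero.
- If $S\ne\emptyset$, it compares $A_{\min S}$ with fresh values $v_{S,1},\ldots,v_{S,q}$ in turn. After a success on $v_{S,j}$, it checks $A_i=v_{S,j}$ for the other $i\in S$, and returns $0$ if all these checks succeed. In all other cases it returns $1$.

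The depth is at most $d+q+d-1=D$. No rejected instance contains $*$, so a CPI-Xp has no anchor.

For $S\ne\emptyset$, let $\boldsymbol y^{S,j}$ be $\boldsymbol x$ with value $v_{S,j}$ on each $A_i$, $i\in S$. Let $\boldsymbol y^{\emptyset,j}$ be $\boldsymbol x$ with the $j$th Boolean attribute flipped. These $2^dq$ instances are rejected, and each non-anchor literal of $t_{\boldsymbol x}$ excludes at most one of them. ∎

**Proof of Proposition 6.** Let $k=D-1$. For $0\le i\le k$, tree number $i$ tests $A_1=0,\ldots,A_k=0$ to obtain the set $S$ of failures. It returns $1$ if $i\in S\cup\{0\}$ and $A_i\ne v_S$, and $0$ otherwise. One more tree returns $1$ exactly when $A_0=0$.

These $D+1$ trees have depth at most $D$, and they all return $0$ exactly on the instances $\boldsymbol y^S$. Their sum is the required boosted tree. Adding $D$ trees that always return $1$ gives the random forest.

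The term $\{A_0=0\}$ is a wAXpc. No rejected instance contains $*$, so a CPI-Xp has no anchor. Each other literal of $t_{\boldsymbol x}$ excludes exactly one $\boldsymbol y^S$, so at least $2^k$ literals are needed. ∎

**Proof of Proposition 7.** Use the tree of Definition 4 with $\{0,1\}^k$ in place of $W_h$, identifying words with subsets of $[k]$. It represents $g_k$ and has depth $2k+2$. The attribute $A_0$ has $2^k+2$ cells, and every other attribute has $2^{k-1}+2$.

As in the previous proof, a wAXpc without anchors has at least $2^k$ literals. A shorter wAXpc thus has an anchor and covers at most a fraction $1/(2^{k-1}+2)$ of $\boldsymbol X_{\mathcal B}$.

On the other hand,
$$\{A_0\ne v_S:1\notin S\}\cup\{A_1\ne v_S:1\in S,\,2\notin S\}\cup\{A_2\ne v_S:1,2\in S\}$$
is a wAXpc. It restricts three attributes and keeps more than half of the cells of each. Proposition 1 generalises it to the required CPI-Xp. ∎

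**Proof of Proposition 8.** Consider a leaf of the opposite class that some instance reaches. We claim that $\mathrm{cov}(t)$ is disjoint from the box of this leaf if and only if a single literal of $t$ excludes the whole box.

Two nonempty boxes are disjoint exactly when their sides are disjoint on some attribute $A$. If $A$ is numerical, one bound in $t$ separates the two intervals. If $A$ is categorical and anchored in $t$, the anchor separates the sides. Otherwise the side of $t$ contains $*$, so the side of the leaf is a named value $v$, and $t$ contains $A\ne v$. This proves the claim.

The wAXpcs are therefore the solutions of a Set Cover instance with at most $r$ elements. The greedy algorithm finds one of size at most $(1+\ln r)\,\mathrm{axp}(f,\boldsymbol x)$ [Johnson, 1974]. Proposition 1 multiplies its size by at most $c-1$, and $\mathrm{axp}\le\mathrm{cpi}$. ∎

**Proof of Proposition 9.** We use the theorem of Dinur and Steurer [2014]: for every $\delta>0$, unless $\mathrm P=\mathrm{NP}$, Set Cover over a universe $U$ cannot be approximated in polynomial time within $(1-\delta)\ln|U|$.

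Let $S_1,\ldots,S_m$ be sets with union $U$, and let $1\le k\le|U|$. Introduce categorical attributes $A_{g,j}$ for $g\in[k]$ and $j\in[m]$, each with named values $0,\ldots,c-1$. Let $\boldsymbol x$ be $0$ everywhere. The classifier returns $0$ exactly on the following instances:

- for $e\in U$ and $a\in[c-1]$, the instance $\boldsymbol y^{e,a}$, in which $A_{g,j}$ is $a$ if $e\in S_j$ and $0$ otherwise;
- for $g\in[k]$, the instance $\boldsymbol z^g$, which is $*$ on $A_{g,1},\ldots,A_{g,m}$ and $0$ elsewhere.

A decision tree for it tests all $ckm$ conditions in a fixed order and returns $1$ as soon as the answers match no listed instance. This tree has polynomial size, and $r\le(c-1)|U|+k\le c|U|$.

*A cover by $k$ sets gives a CPI-Xp of size $k$.* If $S_{j_1},\ldots,S_{j_k}$ cover $U$, then $\{A_{g,j_g}=0:g\in[k]\}$ excludes all listed instances. The instance $\boldsymbol z^g$ is a witness for its $g$th anchor, so Proposition 2 applies.

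*A CPI-Xp $t$ gives a cover by at most $k+|t|/(c-1)$ sets.* The only possible witness for an anchor on $A_{g,j}$ is $\boldsymbol z^g$, which violates every other anchor with the same index $g$. So $t$ has at most $k$ anchors. Choose $a\in[c-1]$ that occurs in at most $|t|/(c-1)$ negative literals of $t$. Select $S_j$ whenever $t$ contains $A_{g,j}=0$ or $A_{g,j}\ne a$ for some $g$. Each $\boldsymbol y^{e,a}$ violates a literal of $t$, and that literal selects a set containing $e$. Hence the selected sets cover $U$.

Suppose an algorithm with the stated ratio exists. Run it for every $k$ and keep the smallest cover obtained. When $k$ is the optimum, the cover has size at most
$$k\bigl(1+(1-\varepsilon)\ln(c|U|)+O(1)\bigr)\le(1-\varepsilon/2)\,k\ln|U|$$
for all large $|U|$. This implies $\mathrm P=\mathrm{NP}$. ∎

**Proof of Proposition 10.** Let $\psi$ be a 3-CNF formula with $n\ge1$ variables and $q\ge1$ clauses, and let $R\ge1$. Put $M=n+qR$, and take the least $h$ with $|W_h|\ge M$. Then $|W_h|<2M$. Assign distinct words of $W_h$ to the variables and clauses: one word to each variable and $R$ words to each clause.

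Introduce a categorical attribute $L_z$ for each of the $2n$ literals $z$. Modify step 3 of $T_h$ as follows.

- At the word of a variable $u$, also check $L_u\ne0$ and $L_{\neg u}\ne0$.
- At a word $w$ of a clause $C$, also check $L_z=v_w$ for each $z\in C$.
- At an unassigned word, return $1$.

Let $f$ be this tree and let $\boldsymbol x$ be $0$ everywhere. The term $\{A_0=0\}$ shows that $\mathrm{axp}=1$. We have $M\le N=O(M\log M)$. The depth is at most $h+5$, and $N\ge F_{h+1}\ge\varphi^{h-1}$, so the depth is at most $\log_\varphi N+6$.

For each assigned word $w$, define a rejected instance $\boldsymbol y^w$. It has value $v_w$ on the attributes that are compared with $v_w$. If $w$ is the word of a variable $u$, it has value $*$ on $L_u$ and $L_{\neg u}$. It is $0$ elsewhere.

*If $\psi$ is satisfiable, then $\mathrm{cpi}\le n$.* Take the anchors $L_z=0$ for the $n$ literals $z$ made true by a satisfying assignment. Every $0$-leaf requires one of these attributes to be nonzero, so the anchors form a wAXpc. If $w$ is the word of the variable of $z$, then $\boldsymbol y^w$ is a witness for $L_z=0$. Proposition 2 applies.

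*If $\psi$ is unsatisfiable, then $\mathrm{cpi}\ge n+R$.* Let $t$ be a CPI-Xp, and let $\boldsymbol y$ be a witness for an anchor of $t$ on some attribute $A$. Since $\boldsymbol y[A\leftarrow0]$ is not rejected, the path of $\boldsymbol y$ tests $A$. On a path to a $0$-leaf, the only tested attributes that can have value $*$ are $L_u$ and $L_{\neg u}$, at the word of a variable $u$. Thus $A=L_z$ for some literal $z$, and $\boldsymbol y$ is nonzero on $L_{\neg z}$. As $\boldsymbol y$ satisfies the other literals of $t$, there is no anchor on $L_{\neg z}$ in $t$.

The anchors of $t$ therefore correspond to a consistent set of literals. Extend it to a truth assignment. This assignment falsifies some clause $C$, so no $L_z$ with $z\in C$ is anchored. For each of the $R$ words $w$ of $C$, the term $t$ must exclude $\boldsymbol y^w$ by a literal $A\ne v_w$. For the word $w$ of each variable $u$, it must exclude $\boldsymbol y^w$ by a literal $A\ne v_w$ or by an anchor on $L_u$ or $L_{\neg u}$. These $n+R$ literals are distinct.

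For item 1, take $a=\lceil2/\varepsilon\rceil$ and $R=(n+q)^a$. The construction takes polynomial time, and $R\le N\le R^{1+2/a}$ for all large formulas. Hence $n\le N^\varepsilon$ and $R\ge N^{1-\varepsilon}$.

For item 2, take $R=1$. Then $\varphi^D=O(n+q)$, and $\psi$ is satisfiable exactly when $\mathrm{cpi}\le n$. An algorithm running in time $2^{o(\varphi^D)}$ would decide 3-SAT in time $2^{o(n+q)}$. By the sparsification lemma [Impagliazzo *et al.*, 2001], this contradicts ETH.

Finally, $\mathrm{axp}$ is computed by the usual bounded search for the Set Cover instance in the proof of Proposition 8. Strengthening a literal within $t_{\boldsymbol x}$ preserves the property of being a wAXpc. So we may use only the tightest numerical bounds, the anchors, and the negative literals of categorical attributes that have no anchor. Each leaf is excluded by at most $D$ of these literals, one per attribute tested on its path. The path of $\boldsymbol x$ gives $\mathrm{axp}\le D$. Branching on a leaf that is not yet excluded thus yields a search tree with at most $D^D$ leaves. ∎
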